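# Amortized Lower Bounds for Deterministic Exact and Approximate Max Registers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-multiplicative-accurate max register returns the largest value written to it, up to a factor of $k\ge 2$. Hendler, Khattabi, Milani and Travers implemented the $m$-bounded version from reads and writes in $O(\log\log_k m)$ steps per operation. We ask whether amortization can reduce this cost, and prove two lower bounds for deterministic linearizable $n$-process implementations.

From historyless primitives, the amortized step complexity is $\Omega(\min(\log\log_k m,\log n))$, and it is $\Omega(\log\min(m,n))$ for exact max registers. These bounds are tight when $\log_k m$, respectively $m$, is at most polynomial in $n$. For unbounded max registers, exact or approximate, the amortized step complexity is $\Omega(\log n)$ even when reads and writes are supplemented by single-object conditional primitives. With compare-and-swap, this is tight. Both bounds hold in executions with at most one operation per process.

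## I. Introduction

There are two common ways around a worst-case lower bound for a shared object. One is to accept approximate answers. The other is to measure the average cost of the operations in an execution, so that a rare slow operation is paid for by the others. This paper studies how much the two together can achieve for max registers.

A *max register* [2] has initial value $0$ and two operations. $\mathit{Write}(v)$ takes a non-negative integer, and $\mathit{Read}$ returns the largest value $v$ written so far. In a *$k$-multiplicative-accurate* max register [1], $\mathit{Read}$ may return any value in $[v/k,\,vk]$. The register is *$m$-bounded* if its inputs lie in $\{0,\dots,m-1\}$.

Hendler, Khattabi, Milani and Travers [1] showed that the worst-case step complexity of the $m$-bounded approximate register, implemented from reads and writes by $n$ processes, is $\Theta(\min(\log\log_k m,n))$. Their lower bound spends many writes to slow down a single read, so it leaves room for constant amortized complexity. They also announced, with the details omitted, an unbounded approximate register of sub-logarithmic amortized complexity.

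We show that amortization cannot improve their bounded algorithm as long as $\log_k m\le n^{O(1)}$. We also show that, with the primitives they consider, amortized complexity $o(\log n)$ is impossible for the unbounded object unless its executions are restricted.

### A. Related Work

Aspnes, Attiya and Censor-Hillel [2] gave a wait-free exact $m$-bounded max register from reads and writes with worst-case complexity $O(\min(\log m,n))$. Matching worst-case lower bounds appear in [2] and, for historyless primitives, in [3], which refines the perturbation method of Jayanti, Tan and Toueg [4].

Baig, Hendler, Milani and Travers [5] built an unbounded exact max register from reads and writes with $O(\log n)$ amortized complexity in *$n$-bounded-increment* executions. In these executions, every write of a value $v>n$ is preceded by a write of a value in $[v-n,v)$. For arbitrary inputs, their snapshot algorithm [6] yields $O(\log^3 n)$.

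With compare-and-swap (CAS), Hendler and Khait [7], building on Jayanti's $f$-arrays [8], gave a wait-free max register with $O(1)$-step reads and $O(\log n)$-step writes, regardless of the range of values. They also proved a worst-case tradeoff between reads and writes, which at its strongest gives $\Omega(\log\log\min(m,n))$.

Logarithmic amortized lower bounds are known for counting objects [9], [10], including approximate counters when $k$ is sufficiently smaller than $\sqrt n$ [1]. They rest on the fact that many processes must become aware of many others. A reader of a max register need only be aware of one writer, so this argument does not apply. We know of no earlier super-constant lower bound on the amortized step complexity of max registers.

We borrow several ideas. Stopping writers at random points and releasing their pending steps later comes from the randomized lower bound in [2]. Our nested time windows are in the spirit of the chronogram method [11]. Scheduling in rounds so that information spreads slowly follows [9], [10]. Ramsey's theorem was used to reduce algorithms with infinite memory to comparison-based ones in PRAM lower bounds [12], [13]. Letting writers of small values obstruct writers of large ones is also a feature of [7].

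### B. Our Contribution

All results concern deterministic linearizable implementations. The number and size of base objects are unrestricted, and $\mathit{Read}$ operations may modify shared memory.

*Bounded max registers:* From historyless primitives, such as read, write, test&set and swap, the amortized complexity is $\Omega(\log\min(m,n))$ for the exact register and $\Omega(\min(\log\log_k m,\log n))$ for the approximate one (Theorem III.7). The algorithm of [1] is therefore optimal in the amortized sense when $\log_k m\le n^{O(1)}$, and that of [2] when $m\le n^{O(1)}$. The register of [5] is optimal for $n$-bounded-increment executions.

*Unbounded max registers:* From reads, writes and single-object conditional primitives, such as CAS, the amortized complexity is $\Omega(\log n)$ for the exact register and for every accuracy $k$ (Theorem IV.6). This matches the upper bound with CAS. For unbounded values, it also raises the worst-case lower bound of [7] exponentially, with no assumption on the cost of reads.

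## II. Model and Preliminaries

There are $n$ asynchronous processes. In a *step*, a process applies one *primitive* to one *base object*. We regard the arguments as part of the primitive. A *configuration* gives the states of all processes and the values of all objects. A *fragment* is a sequence of steps that can be taken from some configuration, and an *execution* is a fragment from the initial configuration. Implementations are deterministic and linearizable [14].

A primitive is *trivial* if it never changes the object. Primitives are *historyless* if the value that a nontrivial primitive leaves in an object does not depend on the value it finds there. A primitive is *conditional* if there is at most one value on which it changes the object. Read, test&set and CAS are conditional. A write returns no information.

The *amortized step complexity* is the supremum, over finite executions, of the number of steps divided by the number of operations invoked. The accuracy $k\ge2$ is an integer that may depend on $n$. Constants in asymptotic lower bounds are absolute, and the bounds apply once their argument exceeds an absolute constant.

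An operation is invoked with its first step. We let each operation respond in an extra *return step*, which reads a private object that never changes. This adds at most $1$ to the amortized complexity.

An execution is *one-shot* if no process invokes two operations. In both lower bounds we assume only that, for some $c\ge1$,

$$\text{every one-shot execution has at most } cn \text{ steps.}\tag{1}$$

Amortized complexity $c$ implies (1). No separate progress condition is needed.

**Lemma II.1.** *An $m$-bounded $k$-multiplicative-accurate max register implements, with no additional steps, an exact max register with values $\{0,\dots,\mu\}$, where $\mu=1+\lfloor\frac13\log_k(m-1)\rfloor$. An unbounded one implements an unbounded exact max register.*

*Proof.* Encode $0$ by $0$, and $i\ge1$ by $k^{3(i-1)}$. If the maximum is $i\ge 1$, a read returns a value in $[k^{3i-4},k^{3i-2}]$. These intervals are disjoint and exclude $0$, so the reader can recover the maximum. ∎

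It therefore suffices to consider exact registers.

## III. An Amortized Lower Bound for Bounded Max Registers

Fix an exact $m$-bounded max register that is implemented from historyless primitives and satisfies (1).

We first build a random sequence of configurations in which the value of the max register keeps growing, while each base object changes at most twice in expectation. We then choose one of these configurations by repeatedly shrinking a window of the sequence. Readers may take only steps that are likely to remain valid throughout the current window. No read can finish in this way. Yet each time the window shrinks by a constant factor, a constant fraction of the readers can be expected to take one more step.

### A. Dependencies between steps

Let $H$ be a fragment from a configuration $C$. Assume that the processes of $H$ have taken no steps in $C$, and that each runs one operation. For a step $e$ of $H$, let $e^-$ be the previous step of the same process. The *source* of $e$ is the last nontrivial step of $H$ that precedes $e$ on the same object. The *parents* of $e$ are $e^-$ and the source of $e^-$, when they exist.

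A set of steps is *closed* if it contains the parents of its members. The *closure* of $e$ is the smallest closed set containing $e$. The *support* of $e$ is the following set of objects:

$$
S(e)=\begin{cases}
\emptyset & \text{if } e^- \text{ does not exist},\\
S(e^-)\cup S(f) & \text{if } e^- \text{ has source } f,\\
S(e^-)\cup\{X\} & \text{if } e^- \text{ accesses } X \text{ and has no source}.
\end{cases}
$$

The support of a step contains the supports of its parents.

**Lemma III.1 (Replay).** *Let $G\subseteq H$ be closed. Let $C'$ be a configuration in which the processes of $G$ have taken no steps, and which agrees with $C$ on $S(e)$ for every $e\in G$. Then the steps of $G$, in their original order, form a fragment from $C'$ with the same parents and supports. Only the last step of a process in $G$ can receive a different response. In particular, a return step in $G$ returns the same value.*

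*Proof.* Use induction along $G$. The first step of a process is determined by its operation. Consider any other step $e\in G$. If $e^-$ has a source in $H$, that step belongs to $G$ and is still the source of $e^-$. It leaves the same value, because the primitives are historyless. If $e^-$ has no source in $H$, it has none in $G$, and its object has the same value in $C$ and $C'$. In both cases $e^-$ receives the same response, so the process is in the same state before $e$. ∎

Condition (1) allows an individual write to be very slow, even when it runs alone. However, a small group of writers can always finish a write quickly. A *round* is a sequence of steps by distinct processes. Let $t=\lfloor 2c\rfloor+1$.

**Lemma III.2.** *Suppose that a set $U$ of at least $n/2$ processes takes no steps in a one-shot execution $E$, and let $v<m$. Then $E$ has an extension of at most $t$ rounds in which fewer than $2^t$ processes take steps, all of them belong to $U$ and run $\mathit{Write}(v)$, and one of them returns.*

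*Proof.* Let all of $U$ run $\mathit{Write}(v)$ in round-robin order. Since $tn/2>cn$, a return step occurs within $t$ rounds. The parents of a step lie in earlier rounds, so the closure of a step in round $r$ has at most $2^r-1$ steps. Apply Lemma III.1 to the closure of the first return step. ∎

### B. The writers

If $4^t>\sqrt n/4$, then $c=\Omega(\log n)$ and we are done. Assume otherwise, and put

$$B=128,\qquad J=\lfloor\log_B\min(m-1,\sqrt n)\rfloor,\qquad M=B^J.$$

Reserve $R=\lfloor n/4\rfloor\ge n/5$ processes as readers. The others are writers.

The writers run in *phases* $1,\dots,M$. Phase $i$ consists of $2^t$ consecutive *attempts*. An attempt selects, by a fixed rule, an extension given by Lemma III.2 for $v=i$ and the set of unused writers. All processes of that extension become used. Before each of its rounds we flip a fair coin.

- On heads, the round is executed.
- On tails, the attempt ends without executing the round. For every object $X$ that has no *cover* yet and is the target of a nontrivial step of the round, one process poised to take such a step becomes the cover of $X$.

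Processes of an attempt take no steps in later attempts. At most $M4^t\le n/4$ writers are used in total, so at least $n/2$ remain unused and Lemma III.2 always applies.

For $0\le i\le M$, let $C_i$ be the configuration obtained by running phases $1,\dots,i$ and then letting every cover take its pending step. These last steps serve only to define $C_i$. Phase $i+1$ starts from the configuration before them.

Object $X$ *changes in phase $i$* if its values in $C_{i-1}$ and $C_i$ differ. Phase $i$ *succeeds* if one of its writes returns.

**Lemma III.3.** *Condition on any outcome of phases $1,\dots,a$, where $a<M$.*

1. *Phase $a+1$ succeeds with probability greater than $1/2$.*
2. *For each object $X$, the expected number of later phases in which $X$ changes is at most $2$.*

*Proof.* Whatever happened before it, an attempt runs to its end with probability at least $2^{-t}$. A phase thus fails with probability at most $(1-2^{-t})^{2^t}<1/2$.

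Call a flip *critical* if $X$ has no cover at the time and the round contains a nontrivial step on $X$. If $X$ has a cover at the end of phase $i-1$, that cover determines its value in both $C_{i-1}$ and $C_i$. If $X$ has no cover then and phase $i$ has no critical flip, $X$ is neither modified nor covered in phase $i$. So every phase in which $X$ changes contains a critical flip. A critical flip that gives tails is the last one, so their expected number is at most $2$. ∎

### C. The readers

Choose $d_1,\dots,d_J$ uniformly from $\{0,\dots,B-1\}$, independently of each other and of the coins. For $0\le j\le J$, define

$$a_j=\sum_{i=1}^{j}d_iB^{J-i},\qquad I_j=\{a_j+1,\dots,a_j+B^{J-j}\}.$$

The window $I_{j+1}$ is a uniformly chosen one of the $B$ equal parts of $I_j$. Let $\mathcal F_j$ consist of $d_1,\dots,d_j$ and the outcomes of phases $1,\dots,a_j$. It reveals no coin of a phase in $I_j$.

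The *hazard* $h_j(X)$ is the expected number of phases of $I_j$ in which $X$ changes, given $\mathcal F_j$. For a finite set $S$ of objects, let $h_j(S)=\sum_{X\in S}h_j(X)$. This bounds the conditional probability that some object of $S$ changes in $I_j$.

For $i\ge j$, each phase of $I_j$ belongs to $I_i$ with probability $B^{j-i}$, independently of the coins. Together with Lemma III.3, this gives, for every $S$ determined by $\mathcal F_j$,

$$h_j(X)\le2,\qquad \mathbb E[h_i(S)\mid\mathcal F_j]=B^{j-i}\,h_j(S).\tag{2}$$

Let $\theta=1/16$. We define fragments $H_0,\dots,H_J$ in which each reader runs one $\mathit{Read}$. The fragment $H_j$ starts from $C_{a_j}$, is determined by $\mathcal F_j$, and satisfies

$$h_j(S(e))\le2\theta\quad\text{for all } e\in H_j.\tag{3}$$

$H_0$ is empty. We obtain $H_{j+1}$ from $H_j$ by two rules.

1. Keep a step $e$ exactly when $h_{j+1}(S(e))\le\theta$ and no object of $S(e)$ changes in phases $a_j+1,\dots,a_{j+1}$.
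2. Go through the readers once, in a fixed order. Append the next step of a reader if the support $S$ of that step satisfies $h_{j+1}(S)\le 2\theta$.

The steps kept by rule 1 form a closed set. By Lemma III.1, they form a fragment from $C_{a_{j+1}}$ with unchanged supports. Appending a step changes neither the sources nor the supports of earlier steps. Hence $H_{j+1}$ is well defined and satisfies (3).

### D. Proof of the lower bound

**Lemma III.4.** *No $H_j$ contains a return step.*

*Proof.* Fix $\mathcal F_j$ and suppose that $e\in H_j$ is a return step. It returns at most $a_j$, since no larger value has been the input of a write.

Phase $a_j+1$ succeeds with probability greater than $1/2$. By (3), it changes an object of $S(e)$ with probability at most $1/8$. So some outcome of this phase succeeds and changes no object of $S(e)$. For that outcome, replay the closure of $e$ from $C_{a_j+1}$. The read starts after a $\mathit{Write}(a_j+1)$ has returned, yet it returns at most $a_j$. This contradicts linearizability. ∎

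**Lemma III.5.** *Given $\mathcal F_j$, each step of $H_j$ is kept in all of $H_{j+1},\dots,H_J$ with probability at least $3/4$.*

*Proof.* A step $e$ is dropped only if an object of $S(e)$ changes in $I_j$, or if $h_i(S(e))>\theta$ for some $i>j$. By (2), (3) and Markov's inequality, this has probability at most

$$2\theta+\sum_{i>j}\frac{2\theta B^{j-i}}{\theta}\le\frac18+\frac2{127}<\frac14.\qquad∎$$

**Lemma III.6.** *Given $\mathcal F_j$, where $j<J$, each reader has a step appended in the construction of $H_{j+1}$ with probability at least $1/2$.*

*Proof.* A first step has empty support, so a reader with no step in $H_j$ always gets one. Otherwise, let $e$ be the reader's last step in $H_j$ and let $X$ be its object. By Lemma III.4, $e$ is not a return step.

Step $e$ is dropped with probability at most $1/4$. By (2), $h_{j+1}(X)>\theta$ with probability at most $2/(B\theta)=1/4$. Suppose that neither event occurs. After rule 1, the support of the reader's next step is either $S(e)\cup S(f)$ for a kept step $f$, or $S(e)\cup\{X\}$. In both cases its hazard is at most $2\theta$, so the step is appended. ∎

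**Theorem III.7.** *Every deterministic linearizable $n$-process implementation of an $m$-bounded max register from historyless primitives has amortized step complexity*

- *$\Omega(\log\min(m,n))$ if the register is exact;*
- *$\Omega(\min(\log\log_k m,\log n))$ if it is $k$-multiplicative-accurate.*

*Both bounds hold already for one-shot executions.*

*Proof.* We have seen that $c=\Omega(\log n)$ if $4^t>\sqrt n/4$. Otherwise, Lemmas III.5 and III.6 give

$$\mathbb E|H_J|\ \ge\ J\cdot\frac R2\cdot\frac34\ \ge\ \frac{3nJ}{40}.$$

For every outcome, the execution leading to $C_{a_J}$, followed by $H_J$, is one-shot. By (1), $c\ge3J/40$. This proves the first bound, and Lemma II.1 gives the second. ∎

**Corollary III.8.** *For deterministic linearizable implementations from reads and writes, the optimal amortized step complexity is:*

1. *$\Theta(\log\log_k m)$ for the $m$-bounded $k$-multiplicative-accurate max register, if $\log_k m\le n^{O(1)}$;*
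2. *$\Theta(\log m)$ for the exact $m$-bounded max register, if $m\le n^{O(1)}$;*
3. *$\Theta(\log n)$ for the exact unbounded max register in $n$-bounded-increment executions.*

*Proof.* The upper bounds are those of [1], [2] and [5] stated in Section I. The lower bounds follow from Theorem III.7. For the third, restrict the inputs to $\{0,\dots,n\}$, which makes every execution $n$-bounded-increment. ∎

## IV. An Amortized Lower Bound for Unbounded Max Registers with Conditional Primitives

With CAS, a read can take a single step, so the cost must now be imposed on the writers. Fix an exact unbounded max register that is implemented from writes and conditional primitives and satisfies (1). Let $N=\lfloor n/2\rfloor$. We use $N$ writers, each running one $\mathit{Write}$, and $N$ readers, each running one $\mathit{Read}$. Their executions have at most $cn\le3cN$ steps.

We first restrict the inputs so that only their order matters. We then grow an execution in which each step shares information with few others. When a writer is about to influence many processes, we go back and give small inputs to it and to the writers it depends on. If many writes finished early, we could do the same to all the writers that some reader depends on, and that reader would miss a completed write.

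### A. Patterns and labels

A step has one of three *types*. It is a *write*, a *changing* step (a conditional step that modifies its object), or a *passive* step (a conditional step that does not). Writes and changing steps are *effective*.

At the end of an execution, every process $p$ that has not returned has a *pending* step. We denote its object by $X_p$ and evaluate its type in the final configuration. The *pattern* of the execution records the following about the steps taken and the pending steps: their processes, their types, which are return steps, and which pairs access the same object.

A *ranking* is a linear order on the writers. A *schedule* is a sequence of at most $cn$ process names. Entries naming a process that has returned are skipped. There are finitely many rankings, schedules and patterns.

A set of $N$ positive integers and a ranking determine the inputs, by assigning the integers in increasing order. Color each such set by the function that maps a ranking and a schedule to the resulting pattern. Ramsey's theorem states that every finite coloring of the $N$-element subsets of an infinite set is constant on the $N$-element subsets of some infinite set. We thus obtain a set $V$ of $N+2$ positive integers such that, for distinct inputs from $V$, *the pattern depends only on the ranking and the schedule*. From now on all inputs are of this kind.

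A *labelled execution* assigns to each step $e$ a set $L(e)$ of writers, and declares some writes *hidden*. Let $L(p)$ be the label of the last step of process $p$. Before its first step, $L(p)=\{p\}$ for a writer and $L(p)=\emptyset$ for a reader. Let $L(X)$ be the label of the last effective step on object $X$, or $\emptyset$ if there is none. We require:

- **(L1)** The label of a step by $p$ contains the set $L(p)$ as it was before that step.
- **(L2)** If $f$ is effective and not hidden, then $L(f)\subseteq L(e)$ for every later step $e$ on the same object.
- **(L3)** If $f$ is hidden, then a later non-hidden step on its object exists, and the first such step is a write $g$ with $L(g)\subseteq L(f)$.

These conditions refer only to the pattern. By (L3), the last effective step on an object is not hidden, and neither is the last effective step on it before a conditional step. With (L2), this gives:

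$$\text{if } e \text{ is conditional and } f \text{ is the last effective step before } e \text{ on its object, then } L(f)\subseteq L(e).\tag{4}$$

### B. Transforming labelled executions

**Lemma IV.1 (Deletion).** *Let $\mathcal K$ be a family of sets of writers that is closed under taking subsets. The steps whose labels lie in $\mathcal K$ form a labelled execution with the same inputs. Each of them has the same primitive, object, type and response as before, and each $L(X)$ is a subset of its former value.*

*Proof.* By (L1), each process keeps a prefix of its steps. By (4), if a conditional step is kept, so is the last effective step before it on its object. By induction, each kept conditional step therefore finds the same value, and each process passes through the same states. Conditions (L1) and (L2) are inherited. So is (L3), since $g$ is kept whenever $f$ is. The new last effective step on $X$, if any, is not hidden, so (L2) gives the claim about $L(X)$. ∎

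Every deletion below removes the steps whose labels have a property preserved by supersets, so Lemma IV.1 applies to it.

A *group* is a nonempty set of processes whose pending steps have the same object and the same type.

**Lemma IV.2 (Extension).** *Consider groups on distinct objects, each with a chosen leader. A labelled execution can be extended by one step of every member, so that the step of a process $p$ with leader $\lambda$ has label $L(p)\cup L(\lambda)\cup L(X_p)$. These three sets are evaluated before the extension.*

*Proof.* Append the groups one at a time. In a group of writes, the leader goes last and the other writes are hidden. In a group of changing steps, the leader goes first. The other steps then become passive, since the object no longer holds the only value on which they could change it. Passive steps go in any order.

In each case the leader's label is contained in all labels of its group, and no other step of the group is both effective and non-hidden. The label of every earlier non-hidden effective step on the object $X$ is contained in $L(X)$. Conditions (L1)–(L3) follow. ∎

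The next lemma needs care because the identity of the object that a process accesses may depend on the inputs.

**Lemma IV.3 (Exchange).** *Let $u$ and $w$ be adjacent in the ranking of a labelled execution, and suppose that no label contains both. Exchanging them in the ranking, with the same schedule, preserves the pattern. The only possible exception is that the pending step of a process $p$ may switch between changing and passive if $L(p)\cup L(X_p)$ contains both $u$ and $w$.*

*Proof.* Fix the inputs of the other writers so that four consecutive elements $y_1<y_2<y_3<y_4$ of $V$ remain at the position of $u$ and $w$. For $r\ne s$, consider the run of the schedule in which $u$ has input $y_r$ and $w$ has input $y_s$.

By the choice of $V$, each entry in the pattern of a prefix has one value for all $r<s$ and one value for all $r>s$. Call the entry *constant* if these two values agree. An entry that is a function of $r$ alone, or of $s$ alone, is constant.

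We prove by induction on $i$ that the first $i$ steps have the same pattern in all twelve runs. Assume this for $i$.

First, consider a step $e$ of this prefix. Across the twelve runs, the state of its process after $e$ is a function of the inputs of the writers in $L(e)$. So is the value that $e$ leaves, if it is effective. This follows by induction along the prefix. By (L1), the state before $e$ is such a function, and it determines the primitive and the object. A conditional step finds either the initial value of that object, or the value left by the last effective step $f$ on it. The step $f$ is the same in all runs because the patterns agree, and $L(f)\subseteq L(e)$ by (4).

Consequently, the primitive and object of each step taken in the prefix, or pending after it, are functions of $r$ alone or of $s$ alone. The same holds for whether it is a return step. So being a write and being a return step are constant entries.

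The equality of two objects is constant if both are functions of the same variable. Otherwise it has the form $F(r)=G(s)$.

- If it holds whenever $r<s$, then $F(3)=G(4)=F(1)=G(2)$, so it holds for $(r,s)=(3,2)$.
- If it holds whenever $r>s$, then $F(2)=G(1)=F(4)=G(3)$, so it holds for $(r,s)=(2,3)$.

Hence this entry is constant too.

Finally, whether a pending conditional step of $p$ is changing is a function of the inputs of $L(p)\cup L(X_p)$, evaluated after the prefix. It is constant unless this set contains both $u$ and $w$. If step $i+1$ is conditional, its label contains this set by (L1) and (4), so its type is constant. This completes the induction. Applied to the whole execution, the same argument proves the claim about pending steps. ∎

We maintain an initial segment $P$ of the ranking. Its members are *pinned*, and the other writers are *free*. Two sets *meet* if they share a free writer, and two steps meet if their labels do. The *degree* $\deg(A)$ of a set $A$ is the number of steps whose labels meet $A$. Degree is monotone and subadditive in $A$.

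To *pin* a set $A$ of free writers, we do the following.

1. Delete each step whose label contains both a member of $A$ and a free writer outside $A$. There are at most $\deg(A)$ such steps.
2. Move the members of $A$ to just above $P$ in the ranking, by adjacent exchanges with free writers outside $A$.
3. Add $A$ to $P$.

Lemma IV.3 applies to every exchange, so the result is a labelled execution. The exchanges preserve which pending steps share an object. They also preserve the type of the pending step of $p$ whenever $L(X_p)$ consists of writers that were already pinned.

### C. Proof of the lower bound

In this subsection, let $B=2^{18}$ and $t=\lfloor9c\rfloor+1$. A labelled execution $H$ of writers, together with its ranking and pinned set, is *$j$-sparse* if

- every label has size at most $3^j$ and degree at most $B^j$, and
- $|P|\le\frac N{400}\sum_{0\le i<j}(3/B)^i$.

The empty execution with $P=\emptyset$ is $0$-sparse. In a $j$-sparse execution, $|P|\le N/4$. Also, $\deg(\{p\})\le B^j$ for every writer $p$, since $p$ either belongs to a label or has degree $0$.

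**Lemma IV.4.** *If $H$ is $j$-sparse and $3^tB^j\le N/4$, then at most $N/2$ writers return in $H$.*

*Proof.* Suppose not. Then more than $N/4$ free writers return in $H$.

Extend $H$ by rounds of reader steps. In each round, take a largest group of readers on each object on which a reader is pending, and apply Lemma IV.2. There are three types, so each round has at least $N/3$ steps until a reader returns. Since $tN/3>3cN$, some reader takes a return step $e$ within $t$ rounds. By induction on the rounds, $L(e)$ is a union of at most $3^t$ labels of $H$.

Let $A=L(e)\setminus P$. At most $3^tB^j\le N/4$ steps of $H$ have labels that meet $A$. Hence the return step of some free writer $q$ has a label disjoint from $A$. In particular, $q\notin P\cup A$.

Pin $A$. This deletes neither $e$ nor any step of $q$. In the resulting execution, $q$ returns before the read of $e$ starts, so $e$ returns at least the input of $q$. This input is positive and exceeds the input of every writer in $L(e)$.

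Now keep only the steps whose labels are subsets of $L(e)$. By Lemma IV.1, $e$ returns the same value, although only writers in $L(e)$ invoke writes. This contradicts linearizability. ∎

**Lemma IV.5.** *If $H$ is $j$-sparse and at most $N/2$ writers return in $H$, then there is a $(j+1)$-sparse execution with at least $|H|+N/20$ steps.*

*Proof.* Let $D=B^j$ and $T=400D$. Call a writer *active* if it has not returned in $H$. For an active writer $p$, put $Q_p=L(p)\cup L(X_p)$. Then $\deg(Q_p)\le2D$ and $|Q_p|\le2\cdot 3^j\le 2D$.

*Stage 1: deleting overloaded steps.* The *load* of a set is the number of active writers $p$ for which $Q_p$ meets it. Counting pairs in two ways gives

$$\sum_{e\in H}\operatorname{load}(L(e))+\sum_{\text{writers }q}\operatorname{load}(\{q\})\ \le\sum_{p\text{ active}}\big(\deg(Q_p)+|Q_p|\big)\ \le\ 4DN.$$

So at most $N/100$ terms on the left exceed $T$. Delete all steps whose labels have load greater than $T$. Call an active writer $p$ *ready* if it has lost no step and $\operatorname{load}(\{p\})\le T$. At least $N/2-N/100$ writers are ready.

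For a ready writer $p$, let $Q'_p$ be the new value of $L(p)\cup L(X_p)$. By Lemma IV.1, $Q'_p\subseteq Q_p$. Call ready writers $p$ and $q$, possibly equal, *neighbors* if $Q'_p$ meets $Q'_q$. Each $Q'_p$ is a union of two sets of load at most $T$. There are therefore at most $2TN$ ordered pairs of neighbors.

*Stage 2: selecting groups.* On each object on which a ready writer is pending, take a largest group of ready writers. Call such a group *small* if it has at most $T$ members, and *large* otherwise. Select either all small groups or all large groups, whichever contain more writers. The number of selected writers is at least

$$\frac16\Big(\frac N2-\frac N{100}\Big)=\frac N{12}-\frac N{600}.$$

*Stage 3: appending steps.* We append steps of selected writers so that at most $9TN$ ordered pairs of new steps meet. Throughout, pairs include those of a step with itself.

Suppose that the selected groups are small. Choose their leaders uniformly and independently, and apply Lemma IV.2. Write $\lambda(p)$ for the leader of $p$. The new label of $p$ is contained in $Q'_p\cup Q'_{\lambda(p)}$.

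At most $TN$ ordered pairs of writers lie in a common group. If $p$ and $q$ lie in different groups and their new steps meet, then one of

$$(p,q),\quad(\lambda(p),q),\quad(p,\lambda(q)),\quad(\lambda(p),\lambda(q))$$

is a pair of neighbors. Fix an ordered pair of distinct groups. For each of the four alternatives, the expected number of pairs $(p,q)$ satisfying it equals the number of pairs of neighbors between the two groups. So the expected number of ordered pairs of new steps that meet is at most $TN+4\cdot2TN=9TN$. Fix leaders that achieve this bound.

Suppose instead that the selected groups are large. The object $X$ of such a group has $L(X)\subseteq P$. Otherwise, a free writer of $L(X)$ would belong to $Q_p$ for more than $T$ writers $p$, and the step carrying this label would have been deleted in Stage 1.

Choose the leaders arbitrarily, and let $A$ be the set of free writers in their sets $L(\lambda)$. There are at most $N/T$ groups, so

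$$\deg(A)\le\frac N{400},\qquad |A|\le\frac N{400}\Big(\frac3B\Big)^j.$$

Pin $A$. This deletes at most $N/400$ steps. Discard the selected writers that lose a step, of which there are at most $N/400$. No leader loses a step. The last effective step on each selected object, if any, is kept, so the deletion does not alter the value of that object. The exchanges in the ranking preserve the types of the remaining selected writers' pending steps, and which of them share an object. These writers thus still form groups on distinct objects.

Apply Lemma IV.2. The sets $L(\lambda(p))$ and $L(X_p)$ now contain only pinned writers, so the free writers in the new label of $p$ all belong to $Q'_p$. Two new steps therefore meet only if their writers are neighbors, which gives at most $2TN$ ordered pairs.

*Stage 4: restoring the degree bound.* Deletion and pinning never increase degrees. Each new label is a union of three sets, each of size at most $3^j$ and each meeting the labels of at most $D$ old steps. So new labels have size at most $3^{j+1}$. Moreover, at most $9TN+6DN\le10TN$ ordered pairs of steps meet and involve a new step.

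A step whose label now has degree greater than $BD$ is the first member of more than $(B-1)D$ of these pairs. The number of such steps is at most

$$\frac{10TN}{(B-1)D}=\frac{4000N}{2^{18}-1}<\frac N{60}.$$

Delete them all. The resulting execution is $(j+1)$-sparse.

We have appended at least $N/12-N/600-N/400$ steps and deleted at most $N/100+N/400+N/60$. The difference is $N/20$. ∎

**Theorem IV.6.** *Every deterministic linearizable $n$-process implementation of an unbounded max register from reads, writes and single-object conditional primitives has amortized step complexity $\Omega(\log n)$, already for one-shot executions. This holds for the exact register and for the $k$-multiplicative-accurate register with any $k$. With reads, writes and CAS, the optimal amortized and worst-case step complexities are both $\Theta(\log n)$.*

*Proof.* Suppose that $3^tB^{\lfloor60c\rfloor}\le N/4$. Starting from the empty execution, apply Lemmas IV.4 and IV.5 for $j=0,\dots,\lfloor60c\rfloor$. This produces a one-shot execution with more than $3cN$ steps, contradicting (1).

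Hence $3^{9c+1}B^{60c}>N/4$, and $c=\Omega(\log n)$. Lemma II.1 extends the bound to approximate registers. The matching upper bound is the algorithm of [7], [8]. ∎

## V. Discussion

For deterministic max registers built from historyless primitives, with $\log_k m\le n^{O(1)}$, a multiplicative error replaces the range $m$ by about $\log_k m$, and amortization brings no further asymptotic gain. For unbounded registers with arbitrary inputs, the error brings no gain at all, and the cost is logarithmic even with CAS. The sub-logarithmic bound announced in [1], read as a bound in $n$, must therefore carry a restriction on executions, as the construction of [5] on which it is based does.

Some restriction on the primitives is necessary for our lower bounds, since fetch&add on unbounded words gives a max register with constant step complexity [15]. Our proofs do not cover randomized implementations, multi-object conditional primitives, or swap and CAS used together.

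Two gaps remain in the models we considered. With reads and writes alone, we do not know whether $O(\log n)$ amortized steps suffice for arbitrary unbounded inputs. With CAS, our use of Ramsey's theorem requires an enormous range of values, and we do not determine the amortized complexity when $m$ is polynomial in $n$.
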